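\documentclass[aps,pre,twocolumn,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{Information capacity of a disordered medium from an expansion in minors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the large-$n$ formula for the average information
capacity $\av{C}$ between two arrays of $n$ transmitters/receivers in a disordered
medium. As usual, the Green matrix is assumed to be complex Gaussian, with separable
covariance and the same correlation matrix $K$ at both arrays, and to be known only
at the receivers. For every $n$, every $K$, and every signal to noise ratio $S/N$,
we show that $\av{C}$ lies within $1+\frac12\ln n$ nats of the value predicted by
the replica method. The proof expands a determinant in minors and applies Jensen's
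inequality in both directions. It uses neither resolvents nor concentration of
measure, and it includes the maximization over the emitted signals. For linear
arrays with spacing $a$, we deduce the limit of $\av{C}/n$ obtained by Skipetrov,
for any wave number $k$ and mean free path $\ell$. In the limit $n\to\infty$,
$k\ell\to\infty$, we also prove that the best of all spacings is
$ka\simeq1.72\,(S/N)^{1/2}$ for $S/N<(S/N)_{\mathrm c}\simeq3.35$, and $ka=m\pi$
($m=1,2,\ldots$) otherwise. One earlier statement about this limit needs a
correction: the points $ka=m\pi$ are all local minima for $S/N$ below a second
threshold $\simeq0.64$, but $ka=\pi$ is not a local minimum above it.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

A wave that has been scattered many times in a disordered medium remains a good
carrier of information. With $n$ transmitters and $n$ receivers, the information
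capacity grows in proportion to $n$ \cite{foschini,telatar,moustakas00}. The
coefficient of proportionality depends on the spatial correlations of the diffuse
field \cite{shapiro,rossum}, and therefore on the geometry of the arrays.
Skipetrov \cite{skipetrov} calculated this coefficient for two equally-spaced
linear arrays, obtained explicit expressions in the limit of large mean free path,
and found the spacing that maximizes it. His calculation rests on a large-$n$
formula derived by the replica method \cite{moustakas00,sengupta}, which involves
an unproved continuation in the number of replicas and an assumption of replica
symmetry.

The large-$n$ formula has been established rigorously by several methods.
References \onlinecite{chuah} and \onlinecite{tulino} start from Girko's theorem
on the spectra of random Gram matrices, and Couillet, Debbah, and Silverstein
\cite{couillet} use the Stieltjes transform. The most direct proof known to us is
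due to Hachem, Khorunzhiy, Loubaton, Najim, and Pastur \cite{hachem}. They derive
approximate equations for the average resolvent by Gaussian integration by parts,
control its fluctuations by the Poincar\'e--Nash inequality, compare the
approximate and exact solutions, and return from the resolvent to the determinant
by an integration over the signal power. All this is done at a fixed, bounded
covariance of the emitted signals. To maximize over that covariance, Dumont
\textit{et al.}\ \cite{dumont} show in addition that the approximation is concave
and that the relevant maximizers stay bounded as $n$ grows.

A separate line of work bounds the capacity at finite $n$ by expanding the
determinant in minors. An upper bound of this kind was given by Shin and Lee
\cite{shin}, and both upper and lower bounds by Zhang, Cui, and Li \cite{zhang}.
Gao \textit{et al.}\ \cite{gao} extended the upper bound and used it to allocate
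the emitted power. These bounds are sums of exponentially many terms and are known
to be accurate in numerical tests. We have not found them used to prove the replica
formula.

Our purpose is to show that they give a very short proof of it. The expansion and
the two applications of Jensen's inequality are those of
Refs.\ \onlinecite{shin} and \onlinecite{zhang}. What we add is the evaluation of
both sums, including the maximization over the emitted signals. The key observation
is that the replica equations say that two sums of independent Bernoulli variables
have equal means. The two sums then coincide with probability at least
$1/(e\sqrt n)$, by a short argument due to Hoeffding \cite{hoeffding}. (Bounds on
a coefficient of a polynomial by its values at positive arguments play a similar
role in Gurvits's work on permanents \cite{gurvits}.) The resulting error is at
most $1+\frac12\ln n$, whatever the correlations and the signal power. This gives
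the leading order in $n$, which is what Ref.\ \onlinecite{skipetrov} asserts. It
does not give the finer $O(1/n)$ error obtained in
Refs.\ \onlinecite{hachem} and \onlinecite{dumont} for bounded matrices and fixed
signal to noise ratio.

In Sec.\ \ref{capacitysec} we define the model, state the estimate at finite $n$,
and deduce the capacity of infinite linear arrays and their optimal spacing.
Section \ref{concl} contains a summary. Appendix \ref{appA} is the complete proof
of the estimate. Appendix \ref{appB} contains the calculus needed to compare
different spacings.

\section{Information capacity between two arrays}
\label{capacitysec}

\subsection{Model and notation}

We take the statistical model of Ref.\ \onlinecite{skipetrov} as our hypothesis.
The normalized Green matrix is
\begin{equation}
{\cal G}=n^{-1/2}K^{1/2}WK^{1/2},
\label{model}
\end{equation}
where $K\neq0$ is a real, symmetric, positive semidefinite $n\times n$ matrix. The
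entries of $W$ are independent, circularly symmetric complex Gaussian variables of
unit variance. Thus
$\langle{\cal G}_{\alpha i}{\cal G}^*_{\beta j}\rangle=K_{\alpha\beta}K_{ij}/n$.
Writing $\rho=S/N>0$, the average capacity is
\begin{equation}
\av{C}=\max_Q\av{\ln\det\left[I_n+\rho\,{\cal G}^+Q{\cal G}\right]},
\label{cap0}
\end{equation}
where $Q$ runs over deterministic positive semidefinite matrices with
$\mathrm{Tr}\,Q\le n$. We measure capacities in nats; division by $\ln2$ converts
them to bits.

Let $\kappa_i$ be the eigenvalues of $K$, and put $b_i=\sqrt\rho\,\kappa_i$. All
our results are expressed through the function
\begin{equation}
\Phi(b,v)=\ln(1+bv)+w(b/v),\qquad b\ge0,\ v>0,
\label{Phi}
\end{equation}
where
\begin{equation}
w(z)=\max_{y\ge0}\left[\ln(1+zy)-y\right].
\label{w}
\end{equation}
Explicitly, $w(z)=0$ for $z\le1$ and $w(z)=\ln z-1+1/z$ for $z\ge1$. The function
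$\Phi$ is continuously differentiable, and
\begin{equation}
v\frac{\partial\Phi}{\partial v}=\frac{bv}{1+bv}-\left(1-\frac vb\right)_+ ,
\label{dPhi}
\end{equation}
where $(x)_+=\max(x,0)$ and the last term is zero if $b=0$. For $b>0$ the
right-hand side increases strictly from $-1$ to $1$. Hence $\Phi(b,v)$ is strictly
convex in $\ln v$ and tends to $+\infty$ as $v\to0$ or $v\to\infty$, while
$\Phi(0,v)=0$.

\subsection{Average capacity at finite $n$}
\label{finite}

\begin{theorem}
\label{main}
In the model (\ref{model}), (\ref{cap0}), let
\begin{equation}
C_0=\min_{v>0}\sum_{i=1}^n\Phi(b_i,v).
\label{C0}
\end{equation}
Then, for all $n\ge1$, $K$, and $\rho$,
\begin{equation}
\left|\av{C}-C_0\right|\le\ln\frac{n!\,e^n}{n^n}\le1+\frac12\ln n .
\label{bound}
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{appA}. Let us check here that $C_0$ is the
replica prediction. By Eq.\ (\ref{dPhi}), the minimum in Eq.\ (\ref{C0}) is reached
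at the unique $v$ for which
\begin{equation}
\frac1n\sum_{i=1}^n\frac{b_iv}{1+b_iv}
=\frac1n\sum_{i=1}^n\left(1-\frac v{b_i}\right)_+ .
\label{station}
\end{equation}
Denote the common value by $\phi>0$, and define
\begin{equation}
u=\frac\phi v,\qquad q_i=\frac1\phi\left(1-\frac v{b_i}\right)_+ .
\label{q}
\end{equation}
Then $1+b_iq_iu=\max(1,b_i/v)$, and substitution gives
\begin{gather}
u=\frac1n\sum_{i=1}^n\frac{b_i}{1+b_iv},\qquad
v=\frac1n\sum_{i=1}^n\frac{b_iq_i}{1+b_iq_iu},
\label{uv}\\
\phi=\frac{b_iu}{1+b_iq_iu}\quad(q_i>0),\qquad \sum_{i=1}^nq_i=n,
\label{power}
\end{gather}
together with $b_iu\le\phi$ for $q_i=0$. Since
$w(b_i/v)=\ln(1+b_iq_iu)-\phi q_i$, we also have
\begin{equation}
C_0=\sum_{i=1}^n\ln\left[(1+b_iq_iu)(1+b_iv)\right]-nuv .
\label{replica}
\end{equation}
With $b_i=\sqrt{S/N}\,\kappa_i$, Eqs.\ (\ref{uv})--(\ref{replica}) are the
equations of Sec.\ III\,B of Ref.\ \onlinecite{skipetrov}. The inequality for
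$q_i=0$ is the rule that selects the unused modes \cite{sengupta}.

With this rule there is no other solution having $u,v>0$ and $q_i\ge0$. Indeed,
multiplying the first of Eqs.\ (\ref{power}) by $q_i$ and summing gives $\phi=uv$.
Equation (\ref{q}) follows, and then so does Eq.\ (\ref{station}).

\subsection{Average capacity of infinite linear arrays}

For linear arrays with spacing $a$, in a medium with wave number $k$ and mean free
path $\ell$, the correlation matrix is \cite{shapiro,skipetrov}
\begin{equation}
K_{\alpha\beta}=\frac{\sin\gamma ka}{\gamma ka}\,e^{-|\gamma|a/2\ell},
\qquad\gamma=\alpha-\beta,
\label{K}
\end{equation}
with $K_{\alpha\alpha}=1$. For $\ell=\infty$ these are the Fourier coefficients of
\begin{equation}
f(\mu)=\frac\pi{ka}\,\#\{l\in\mathbb Z:\ |\mu+2\pi l|<ka\}.
\label{f}
\end{equation}
For finite $\ell$, the spectral density $f$ is the convolution of this function
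with the Poisson kernel of parameter $e^{-a/2\ell}$. In both cases $f$ is bounded
and nonnegative, and $\overline f=1$, where the bar denotes the average over
$0<\mu<2\pi$.

We use Szeg\H o's theorem \cite{grenander}: if $f$ is real, bounded, and
measurable, the eigenvalues of its $n\times n$ Toeplitz matrix lie in
$[\inf f,\sup f]$, and $n^{-1}\sum_iF(\kappa_i)\to\overline{F(f)}$ for every $F$
continuous on this interval. Consequently,
$n^{-1}\sum_i\Phi(b_i,v)\to\overline{\Phi(b,v)}$ for each $v$, where
$b(\mu)=\sqrt\rho\,f(\mu)$. These functions are convex in $\ln v$, so the
convergence is locally uniform. The limit tends to $+\infty$ at both ends, so the
minima converge as well. Theorem \ref{main} now gives, for fixed $\rho$, $ka>0$,
and $0<k\ell\le\infty$,
\begin{equation}
c\equiv\lim_{n\to\infty}\frac{\av{C}}n=\min_{v>0}\overline{\Phi(b,v)}>0 .
\label{limit}
\end{equation}
At the minimum, Eqs.\ (\ref{Phi}) and (\ref{dPhi}) yield
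\begin{gather}
uv\equiv\overline{bv/(1+bv)}=\overline{(1-v/b)_+},
\label{uvlim}\\
c=\overline{\ln\max(1,b/v)}+\overline{\ln(1+bv)}-uv .
\label{clim}
\end{gather}
These are the integral equations of Sec.\ III\,C of Ref.\ \onlinecite{skipetrov}.

As $k\ell\to\infty$, the spectral density tends to (\ref{f}) boundedly and almost
everywhere. By the same convexity argument, $c$ tends to its value at
$\ell=\infty$. From now on we consider this case. Write $x=ka/\pi=m+\theta$, with
integer $m\ge0$ and $0\le\theta<1$. By Eq.\ (\ref{f}), $b(\mu)$ takes the values
\begin{equation}
b_-=m\sqrt\rho/x,\qquad b_+=(m+1)\sqrt\rho/x
\end{equation}
on fractions $1-\theta$ and $\theta$ of the circle, respectively. Therefore
\begin{equation}
c(x)=\min_{v>0}\left[(1-\theta)\Phi(b_-,v)+\theta\,\Phi(b_+,v)\right].
\label{two}
\end{equation}

\subsubsection{Spacings $ka\le\pi$ and $ka=m\pi$}

Let $g(b)=\min_v\Phi(b,v)$ for $b>0$. By Eq.\ (\ref{dPhi}), the minimizer satisfies
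$1+bv=b/v$. In terms of $t=v^2\in(0,1)$,
\begin{equation}
b=\frac{\sqrt t}{1-t},\qquad g=-2\ln(1-t)-t,\qquad g'(b)=\frac{2t}b .
\label{g}
\end{equation}
Equation (\ref{two}) gives $c=g(\sqrt\rho)$ at $x=1,2,\ldots$, and
$c=x\,g(\sqrt\rho/x)$ for $x\le1$. Solving the first of Eqs.\ (\ref{g}) for $t$ and
putting $\phi=xt$, we obtain for $x\le1$ the explicit formula of
Ref.\ \onlinecite{skipetrov}:
\begin{gather}
c=x\ln\frac{\rho}{x\phi}-\phi,
\label{explicit}\\
\phi=x-\frac{x^3}{2\rho}\left(\sqrt{1+4\rho/x^2}-1\right).
\end{gather}

\subsubsection{Other spacings $ka>\pi$}

Now $m\ge1$ and $0<\theta<1$. The minimizer in Eq.\ (\ref{two}) satisfies $v<b_+$
and
\begin{equation}
\frac{1-\theta}{1+b_-v}+\frac\theta{1+b_+v}
=(1-\theta)\min\left(1,\frac v{b_-}\right)+\frac{\theta v}{b_+}.
\label{cubic}
\end{equation}
This is a cubic equation in each of the ranges $v<b_-$ and $v\ge b_-$. Comparing
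its two sides at $v=b_-$, we see that the first range applies if and only if
\begin{equation}
b_-^2(1+b_-b_+)>\frac\theta{m+1-\theta}.
\label{threshold}
\end{equation}
For $m=1$ and $2$, Eqs.\ (\ref{two}), (\ref{cubic}), and (\ref{threshold}) are the
expressions and thresholds of Appendix B of Ref.\ \onlinecite{skipetrov}. Since
$\Phi$ increases with $b$, we also have $g(b_-)\le c\le g(b_+)$. It follows that
$c=\min(x,1)\ln\rho+O(1)$ as $\rho\to\infty$ at any fixed $x>0$.

\subsection{Optimal spacing}

Let $t_{\mathrm c}\simeq0.5828$ be the root of $3t+2\ln(1-t)=0$ in $(0,1)$, and put
\begin{equation}
\rho_{\mathrm c}=\frac{t_{\mathrm c}}{(1-t_{\mathrm c})^2}\simeq3.35,\quad
\sigma=2\sqrt{t_{\mathrm c}}\,(1-t_{\mathrm c})\simeq0.637 .
\end{equation}
Let $t_1\simeq0.3075$ be the positive root of $2\ln(2+2t)=1+3t$, and put
$\rho_1=t_1/(1-t_1)^2\simeq0.64$.

\begin{theorem}
\label{spacing}
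Consider the limit $c$ in Eq.\ (\ref{limit}), for $k\ell=\infty$ and fixed $\rho$,
as a function of $ka>0$.

(i) If $\rho<\rho_{\mathrm c}$, its maximum equals $\sigma\sqrt\rho$ and is reached
only at $ka=\pi\sqrt{\rho/\rho_{\mathrm c}}$.

(ii) If $\rho\ge\rho_{\mathrm c}$, it increases on $0<ka\le\pi$. Its maximum equals
$g(\sqrt\rho)$ and is reached exactly at $ka=m\pi$, $m=1,2,\ldots$

(iii) If $\rho<\rho_1$, every point $ka=m\pi$ is a strict local minimum. If
$\rho>\rho_1$, the point $ka=\pi$ is not a local minimum.
\end{theorem}

The proof is given in Appendix \ref{appB}. Parts (i) and (ii) are the optimal
spacing and maximum capacity of Ref.\ \onlinecite{skipetrov}, whose constants are
$A_1=\pi/\sqrt{\rho_{\mathrm c}}\simeq1.72$ and $A_2=\sigma/\ln2\simeq0.92$. There
they are derived from Eq.\ (\ref{explicit}), and the spacings $ka>\pi$ are examined
on plots. The abstract of Ref.\ \onlinecite{skipetrov} also describes the points
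$ka=m\pi$ as local minima for $\rho<\rho_{\mathrm c}$. Part (iii) shows that this
holds for $\rho<\rho_1$ but fails at $m=1$ for $\rho_1<\rho<\rho_{\mathrm c}$.

\section{Conclusion}
\label{concl}

For a Gaussian Green matrix with separable covariance, the replica formula for the
average capacity follows from the first moment and the logarithmic moment of a
Gaussian determinant. These two moments enclose $\av{C}$ in an interval of length
at most $2+\ln n$ centered at the replica value. The estimate is uniform in the
correlations and in the signal power, and it covers the singular correlation
matrices as well as the nearly singular ones that arise for $ka<\pi$. Writing the
result as a minimum over one variable makes the passage to infinite arrays
immediate. It also turns every trial value of that variable into an upper bound on
the limiting capacity, which is how we find the best spacing at $k\ell=\infty$.

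\appendix

\section{Proof of Theorem \ref{main}}
\label{appA}

We use the numbers $s_j=j!\,e^j/j^j$, with $0^0=1$. They increase with $j$, because
$(1+1/j)^j<e$, and $s_n\le e\sqrt n$ by Stirling's inequality. For a vector
$\xi=(\xi_1,\ldots,\xi_n)$ and a set $R$ of indices, we write
$\xi_R=\prod_{i\in R}\xi_i$ and $e_j(\xi)=\sum_{|R|=j}\xi_R$. Thus
$\sum_ju^je_j(\xi)=\prod_i(1+u\xi_i)$.

\subsection{Expansion in minors}

The law of $W$ is invariant under multiplication by unitary matrices on either
side. We may therefore work in an eigenbasis of $K$. Put $B=\mathrm{diag}(b_i)$,
and let $\xi_i\ge0$ be the eigenvalues of $A=B^{1/2}QB^{1/2}$. The determinant in
Eq.\ (\ref{cap0}) has the same law as $D=\det(I_n+H^+H)$, where
$H_{il}=(\xi_ib_l/n)^{1/2}W_{il}$. Now $D$ is the sum of the principal minors of
$H^+H$, so the Cauchy--Binet formula gives
\begin{equation}
D=\sum_{j=0}^nn^{-j}\sum_{|R|=|T|=j}\xi_R\,b_T\,|\det W_{RT}|^2 .
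\label{minors}
\end{equation}
Here $W_{RT}$ is the submatrix with rows $R$ and columns $T$, and the empty
determinant equals $1$.

Apply Gram--Schmidt orthogonalization to the columns of a $j\times j$ submatrix.
Given the preceding columns, the component of a column orthogonal to them is a
standard complex Gaussian vector, of dimension $r=j,j-1,\ldots,1$ in turn. Hence
$|\det W_{RT}|^2$ is a product of independent gamma variables of shapes
$1,\ldots,j$ \cite{goodman}. A gamma variable of shape $r$ has mean $r$ and mean
logarithm $\psi(r)$, where $\psi=\Gamma'/\Gamma$. The recurrence
$\psi(r+1)=\psi(r)+1/r$ gives $\sum_{r=1}^j\psi(r)=j\psi(j+1)-j$, and
$\psi(j+1)\ge\ln j$ by convexity of $\ln\Gamma$. Therefore
\begin{align}
\av{|\det W_{RT}|^2}&=j!,
\label{first}\\
\exp\av{\ln|\det W_{RT}|^2}&\ge(j/e)^j .
\label{logmoment}
\end{align}

\subsection{Upper bound}

Let $Q$ be any admissible matrix. Fix $v>0$ and put $M=\sum_iw(b_i/v)\ge0$. For
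every $u>0$,
\begin{align}
u^je_j(\xi)&\le\det(I_n+uA)\le\prod_{i=1}^n(1+ub_iQ_{ii})
\nonumber\\
&\le e^{M+nuv}.
\label{hadamard}
\end{align}
The second step is Hadamard's inequality. The third is Eq.\ (\ref{w}) with
$z=b_i/v$ and $y=uvQ_{ii}$, followed by $\mathrm{Tr}\,Q\le n$. Choosing
$u=j/(nv)$, we find
\begin{equation}
j!\,n^{-j}e_j(\xi)\le s_j\,v^je^M\le s_n\,v^je^M ,
\end{equation}
which also holds for $j=0$. By Eqs.\ (\ref{minors}) and (\ref{first}),
\begin{equation}
\av{D}=\sum_{j=0}^n\frac{j!}{n^j}\,e_j(\xi)e_j(b)
\le s_n\,e^M\prod_{i=1}^n(1+b_iv).
\label{upper}
\end{equation}
Jensen's inequality now gives
$\av{\ln D}\le\ln\av{D}\le\sum_i\Phi(b_i,v)+\ln s_n$. Since $Q$ and $v$ are
arbitrary, $\av{C}\le C_0+\ln s_n$.

\subsection{Lower bound}

Take $u$, $v$, and $q_i$ from Eqs.\ (\ref{station}) and (\ref{q}), and choose
$Q=\mathrm{diag}(q_i)$, so that $\xi_i=b_iq_i$. The logarithm of a positive linear
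combination of exponentials is a convex function of the exponents. By
Eq.\ (\ref{minors}), $\ln D$ is thus a convex function of the variables
$\ln|\det W_{RT}|^2$. Jensen's inequality and Eq.\ (\ref{logmoment}) give
\begin{equation}
\av{\ln D}\ge\ln\sum_{j=0}^nn^{-j}(j/e)^j\,e_j(\xi)e_j(b).
\end{equation}
We have $(j/e)^j\ge\lambda^je^{-\lambda}$ for all $\lambda>0$. With $\lambda=nuv$,
this yields
\begin{equation}
\av{\ln D}\ge-nuv+\ln\sum_{j=0}^nu^je_j(\xi)\,v^je_j(b).
\label{lower}
\end{equation}

Let $X$ and $Y$ be independent, each a sum of $n$ independent Bernoulli variables,
with success probabilities $u\xi_i/(1+u\xi_i)$ and $vb_i/(1+vb_i)$, respectively.
Then $P(X=j)=u^je_j(\xi)/\prod_i(1+u\xi_i)$, and similarly for $Y$. In view of
Eq.\ (\ref{replica}), inequality (\ref{lower}) reads
\begin{equation}
\av{\ln D}\ge C_0+\ln P(X=Y).
\end{equation}
Equations (\ref{uv}) state precisely that $X$ and $Y$ both have mean $nuv$. Hence
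$Z=X+(n-Y)$ is a sum of $2n$ independent Bernoulli variables with mean $n$. It
remains to show that every such sum satisfies
\begin{equation}
P(Z=n)\ge1/s_n .
\label{coins}
\end{equation}

We use Hoeffding's argument \cite{hoeffding}. Among the vectors of success
probabilities $p\in[0,1]^{2n}$ with $\sum_ip_i=n$ that minimize $P(Z=n)$, choose
one with the smallest $\sum_ip_i^2$. Suppose that two coordinates, say $p_1$ and
$p_2$, are different and both lie in $(0,1)$. When $p_1+p_2$ and the other
coordinates are held fixed, $P(Z=n)$ is an affine function of $p_1p_2$. This
product can be both increased and decreased, so by minimality the affine function
is constant. Replacing $p_1$ and $p_2$ by their average then preserves the minimum
and lowers $\sum_ip_i^2$, a contradiction.

Thus all coordinates in $(0,1)$ are equal. At the minimum, $Z$ is therefore an
integer constant plus a binomial variable, with some number $r\ge0$ of trials and
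an integer mean $j\le n$. Consequently,
\begin{equation}
P(Z=n)=\binom rj\frac{j^j(r-j)^{r-j}}{r^r}
=\frac{s_r}{s_js_{r-j}}\ge\frac1{s_n}.
\end{equation}
This proves Eq.\ (\ref{coins}). Hence $\av{C}\ge C_0-\ln s_n$, and the proof of
Theorem \ref{main} is complete.

\medskip
\textit{Remark.} The same proof gives the replica formula at any fixed $Q$. Let
$u,v>0$ solve Eqs.\ (\ref{uv}) with $\xi_i$ in place of $b_iq_i$. The lower bound
used nothing else. For the upper bound, put $M=\sum_i\ln(1+u\xi_i)-nuv$. Concavity
in $u'$ gives $\ln\det(I_n+u'A)\le M+nu'v$ for all $u'\ge0$, and this replaces
Eq.\ (\ref{hadamard}). So $\av{\ln D}$ is within $\ln s_n$ of
$\sum_i\ln[(1+u\xi_i)(1+vb_i)]-nuv$.

\section{Proof of Theorem \ref{spacing}}
\label{appB}

By Eqs.\ (\ref{g}), the parameter $t$ increases with $b$, and
\begin{equation}
\frac{\mathrm d}{\mathrm db}\frac{g(b)}b=\frac{2t-g}{b^2}
=\frac{3t+2\ln(1-t)}{b^2}.
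\end{equation}
The numerator is strictly concave in $t$. It is positive for $0<t<t_{\mathrm c}$
and negative for $t>t_{\mathrm c}$. Hence $g(b)/b$ increases up to
$b_{\mathrm c}=\sqrt{\rho_{\mathrm c}}$, where it equals
$2t_{\mathrm c}/b_{\mathrm c}=\sigma$, and then decreases. For $x\le1$ we have
$c=\sqrt\rho\,g(b)/b$ with $b=\sqrt\rho/x$, and for integer $x$ we have
$c=g(\sqrt\rho)$. This proves (i) and (ii) as far as these values of $x$ are
concerned.

For noninteger $x>1$ we insert trial values of $v$ in Eq.\ (\ref{two}). We use only
the relations
\begin{equation}
b_-<\sqrt\rho<b_+\le2b_-,\quad(1-\theta)b_-+\theta b_+=\sqrt\rho .
\label{ratio}
\end{equation}
For $0<t<1$, let $v=\sqrt t$ and $b=\sqrt t/(1-t)$, and define
\begin{equation}
\Delta_t(y)=\Phi(yb,v)-g(b)-2t(y-1),\qquad y\ge0 .
\end{equation}
Then $\Delta_t(1)=0$, and for $y\ge1-t$,
\begin{align}
\Delta_t(y)&=\ln[y(1-t+ty)]+(1-y)\left(\frac{1-t}y+2t\right),
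\label{Delta}\\
\Delta_t'(y)&=\frac{(y-1)\left[(1-t)^2-2t^2y^2\right]}{y^2(1-t+ty)} .
\label{dDelta}
\end{align}
The square bracket in Eq.\ (\ref{dDelta}) changes sign at
$y_0=(1-t)/(\sqrt2\,t)$. If $t>1/2$, then $y_0<1$. In the range $y\ge1-t$, the
function $\Delta_t$ then decreases for $y<y_0$, increases for $y_0<y<1$, and
decreases for $y>1$. This gives the following rule.

(R) Let $t>1/2$ and $1-t\le y_1<1$. If $\Delta_t(y_1)<0$, then $\Delta_t(y)<0$ for
all $y\ge y_1$ other than $y=1$.

The only numerical information needed about $t_{\mathrm c}$ is
$0.582<t_{\mathrm c}<0.583$.

\subsection{$\rho\ge\rho_{\mathrm c}$}

Choose $t$ so that $b=\sqrt\rho$. Then $t\ge t_{\mathrm c}>2-4/e>1/2$, so that
\begin{equation}
\Delta_t(1/2)=1+\ln\frac{2-t}4<0 .
\end{equation}
By Eq.\ (\ref{ratio}), the numbers $y_\pm=b_\pm/\sqrt\rho$ exceed $1/2$, differ
from $1$, and have weighted mean $1$. Taking $v=\sqrt t$ in Eq.\ (\ref{two}) and
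applying (R), we obtain
\begin{equation}
c-g(\sqrt\rho)\le(1-\theta)\Delta_t(y_-)+\theta\Delta_t(y_+)<0 .
\end{equation}
This completes the proof of (ii).

\subsection{$\rho<\rho_{\mathrm c}$}

Put $v_{\mathrm c}=\sqrt{t_{\mathrm c}}$. We have $\sigma<v_{\mathrm c}$,
$\sigma^2>0.4$, and $\sigma v_{\mathrm c}<0.49$. We claim that
\begin{align}
\Phi(b,v_{\mathrm c})&<\sigma b\quad\text{for }b\ge\sigma,\ b\ne b_{\mathrm c},
\label{trial1}\\
\Phi(b,\sigma)&<\sigma b\quad\text{for }0<b\le2\sigma .
\label{trial2}
\end{align}
Since $b_+\le2b_-$, one of the two trial values applies to both $b_-$ and $b_+$,
with at most equality at $b_+=b_{\mathrm c}$. As $b_-<b_{\mathrm c}$,
Eqs.\ (\ref{two}) and (\ref{ratio}) then give $c<\sigma\sqrt\rho$, which completes
the proof of (i).

For $\sigma\le b\le v_{\mathrm c}$, the ratio
$\Phi(b,v_{\mathrm c})/b=\ln(1+bv_{\mathrm c})/b$ is decreasing. It is smaller than
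$\sigma$ because $\ln(1+\sigma v_{\mathrm c})<\ln1.49<0.4<\sigma^2$. Moreover,
$\Delta_{t_{\mathrm c}}(y)=\Phi(yb_{\mathrm c},v_{\mathrm c})-\sigma yb_{\mathrm c}$,
and $b=v_{\mathrm c}$ corresponds to $y=1-t_{\mathrm c}$. Rule (R) with
$y_1=1-t_{\mathrm c}$ thus gives the rest of Eq.\ (\ref{trial1}).

To prove Eq.\ (\ref{trial2}), put $z=b/\sigma\le2$. The function $w$ is convex on
$[1,2]$ and $w(2)=\ln2-1/2<0.2$, so
\begin{equation}
w(z)\le w(2)(z-1)_+<0.2\,z^2/4 .
\end{equation}
The function $[s-\ln(1+s)]/s^2=\int_0^1r\,\mathrm dr/(1+rs)$ is decreasing, so
\begin{equation}
\sigma^2z-\ln(1+\sigma^2z)\ge\left[2\sigma^2-\ln(1+2\sigma^2)\right]z^2/4 .
\end{equation}
The square bracket exceeds $0.8-\ln1.8>0.2$. Hence
$\ln(1+\sigma^2z)+w(z)<\sigma^2z$, which is Eq.\ (\ref{trial2}).

\subsection{Behavior near $ka=m\pi$}

Again choose $t$ so that $b=\sqrt\rho$. At $x=m\pm\epsilon$, with $m\ge1$ and small
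$\epsilon>0$, the function minimized in Eq.\ (\ref{two}) is
\begin{equation}
(1-\epsilon)\,\Phi\!\left(\frac{mb}x,v\right)
+\epsilon\,\Phi\!\left(\frac{(m\pm1)b}x,v\right).
\end{equation}
It is continuously differentiable in $(\epsilon,v)$, and its unique minimizer tends
to $\sqrt t$ as $\epsilon\to0$. We may therefore differentiate at fixed
$v=\sqrt t$, where $b\,\partial\Phi/\partial b=2t$. This gives
\begin{equation}
c(m\pm\epsilon)=g(\sqrt\rho)+\epsilon\,\Delta_t(1\pm1/m)+o(\epsilon).
\label{slopes}
\end{equation}
Now $\Delta_t(2)=\ln(2+2t)-(1+3t)/2$ decreases with $t$ and vanishes at $t_1$. If
$\rho>\rho_1$, it is negative, and $x=1$ is not a local minimum.

If $\rho<\rho_1$, then $t<t_1<\sqrt2-1$, and so $y_0>1$. By Eq.\ (\ref{dDelta}),
$\Delta_t$ decreases on $[1-t,1]$, increases on $[1,y_0]$, and decreases
afterwards. Since $\Delta_t(2)>0$, it is positive on $[1-t,2]$ except at $y=1$. On
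$[0,1-t]$ it is concave and positive at both ends, because
$\Delta_t(0)=2t-g>0$. Both slopes in Eq.\ (\ref{slopes}) are thus positive for
every $m$, which proves (iii).

\end{document}
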